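# Merging of Redundant Components by the Online EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online EM algorithm of Cappé and Moulines (2009) when it fits a mixture with more components than the data contain. With the usual step sizes $\gamma_n\asymp n^{-\alpha}$, $1/2<\alpha<1$, the largest distance between components that share a target has exact order $n^{-(1-\alpha)/2}$. This is slower than the familiar $n^{-1/4}$. When the steps are not square summable, the sampling noise can merge these components without any penalty or model selection. Their distance then decays exponentially in $\sum_{t\le n}\gamma_t^2$. For homogeneous data, the exponent is negative in every regular one-parameter exponential family with more than two support points. For Gaussian location mixtures in $\mathbb R^d$ it equals $(d-4)/2$, so merging occurs for $d\le3$ and fails for $d\ge5$. The same dichotomy holds for well separated mixtures. With suitable steps, the averaged iterates estimate the mixing distribution at rate $n^{-1/2}$.

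## 1 Introduction

The online EM algorithm fits a latent data model in one pass. It keeps a running average of expected sufficient statistics and applies the ordinary M-step to it. Cappé and Moulines (2009) proved convergence under a stability assumption and for square summable steps. At a non-degenerate limit, they showed that Polyak-Ruppert averaging matches the accuracy of maximum likelihood.

A mixture is often fitted with too many components, and the limit is then degenerate. The likelihood resolves the distance between two components only down to order $n^{-1/4}$ (Chen, 1995; Ho and Nguyen, 2016). Batch EM has an error of this order when a symmetric two-component mixture is fitted to a single Gaussian (Dwivedi et al., 2020). Even with infinite data, gradient EM converges sublinearly (Xu et al., 2024). Wang et al. (2026) recently restored local linear convergence by means of Polyak steps, but their theory concerns the population loss and not the sampling error. To our knowledge, the estimators with pointwise rates near $n^{-1/2}$ all rely on order selection, a penalty or an explicit merging rule (Heinrich and Kahn, 2018; Guha et al., 2021; Manole and Khalili, 2021).

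We ask whether online EM can remove the redundancy by itself. It cannot with the steps for which it was designed, but it can with larger ones. The effect is of second order in the step size and is governed by a Lyapunov exponent, which we compute. The results are local for general mixtures, and they hold from any starting point for homogeneous Gaussian data. They also separate online EM from the algorithm of Titterington (1984), although the two agree to first order.

Section 2 defines the exponent, relates it to earlier work and evaluates it for one-parameter families. Section 3 states the results on consistency and on rates. Section 4 treats Gaussian mixtures. All proofs are in Appendix A.

## 2 The Overfitted Recursion

### 2.1 Online EM Basics

Let $p(\cdot;\mu)$ be a regular, minimal natural exponential family on $\mathbb R^d$, indexed by its mean $\mu$ and with covariance matrix $V(\mu)$. Thus $\nabla_\mu\log p(y;\mu)=V(\mu)^{-1}(y-\mu)$. The fitted model is
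$$g(y;\theta)=\sum_{i=1}^m\omega_i\,p(y;\mu_i),\qquad \theta=(\omega_i,\mu_i)_{i\le m},\quad \omega_i>0,\quad \sum_i\omega_i=1 .$$

To describe the step from $\theta_n$ to $\theta_{n+1}$, we write $Y=Y_{n+1}$ and $\gamma=\gamma_{n+1}$, and mark updated values with a prime. Put $L(\mu)=p(Y;\mu)/g(Y;\theta)$. Online EM moves the statistic $\omega_i(1,\mu_i)$ a fraction $\gamma$ of the way to $\omega_iL(\mu_i)(1,Y)$. Equivalently,
$$\omega_i'=\omega_i\{1+\gamma(L(\mu_i)-1)\},\qquad \mu_i'=T(\mu_i),\tag{1}$$
where
$$T(\mu)=\mu+\eta(\mu)(Y-\mu),\qquad \eta=\frac{\gamma L}{1-\gamma+\gamma L}.$$
All the means are moved by the same random map $T$, whose differential is
$$\mathrm DT=(1-\eta)(\mathrm{Id}+\eta N),\qquad N(\mu)=(Y-\mu)(Y-\mu)^TV(\mu)^{-1}.\tag{2}$$
The map $T$ preserves each ray issued from $Y$, and by (2) it is strictly increasing along that ray. Hence distinct means remain distinct.

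### 2.2 Redundant Components

The following conditions are in force throughout.

**Assumption 1.**

(a) The observations are i.i.d. with density $\pi=\sum_{j=1}^kw_j^\star p(\cdot;\nu_j^\star)$, where $k<m$ and all $w_j^\star>0$.

(b) The functions $p(\cdot;\nu_j^\star)$, $j\le k$, together with their distinct partial derivatives in $\mu$ of orders one and two, are linearly independent.

(c) The steps are $\gamma_n=\kappa(n+n_0)^{-\alpha}\in(0,1)$ with $0<\alpha<1$, and the initial means are distinct.

Condition (b) is the strong identifiability of Chen (1995). It holds for Poisson and Gaussian location mixtures with distinct $\nu_j^\star$, because products of monomials and distinct exponentials are linearly independent. For $k=d=1$ it says that the support has at least three points.

Fix a partition of $\{1,\dots,m\}$ into non-empty blocks $I_1,\dots,I_k$. A block with several elements is *redundant*, and two of its elements are *twins*. For twins $i,l$ we write $\Delta_{il}=\mu_i-\mu_l$, or simply $\Delta$. The largest distance between twins at time $n$ is denoted by $R_n$.

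Let $\Theta^\star$ be the set of parameters such that $\mu_i=\nu_j^\star$ for $i\in I_j$ and $\sum_{i\in I_j}\omega_i=w_j^\star$, for all $j$. We study the event
$$\Omega^\star=\Big\{\operatorname{dist}(\theta_n,\Theta^\star)\to0,\quad \liminf_n\min_i\omega_{i,n}>0\Big\}.$$

### 2.3 The Merging Exponent

Pool each block by setting
$$w_j=\sum_{i\in I_j}\omega_i,\qquad \nu_j=w_j^{-1}\sum_{i\in I_j}\omega_i\mu_i,\qquad s=(w_j,w_j\nu_j)_{j\le k},\qquad \delta=s-s^\star .$$
Let $V_j=V(\nu_j^\star)$ and $|x|_j^2=x^TV_j^{-1}x$. The vector $\delta$ lies in a space of dimension $k(d+1)-1$, which we equip with the scalar product given by the complete data Fisher information:
$$|\delta|^2=\sum_j\big\{(w_j-w_j^\star)^2+w_j^2|\nu_j-\nu_j^\star|_j^2\big\}/w_j^\star .$$
Gradients, traces and Laplacians in $s$ refer to this scalar product.

Let $g_s=\sum_jw_jp(\cdot;\nu_j)$, $\ell_j=p(Y;\nu_j)/g_s(Y)$ and $N_j=N(\nu_j)$. If all twins coincide, then $s'=s+\gamma U(s)$, and (2) expands as $\mathrm DT(\nu_j)=\mathrm{Id}+\gamma A_j(s)+\gamma^2B_j(s)+\cdots$, where
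$$U(s)=\big(w_j\ell_j(1,Y)-s_j\big)_{j\le k},\qquad A_j(s)=\ell_j(N_j-\mathrm{Id}),\qquad B_j(s)=(1-\ell_j)A_j(s)-\ell_j^2N_j .$$
Without an argument, $U$, $A_j$ and $B_j$ are evaluated at $s^\star$.

A direct computation shows that $U$ is the score $\nabla_s\log g_s(Y)$ at $s^\star$. The observed data information $H=\mathbb E_\pi[U\otimes U]$ is positive definite by Assumption 1(b). Put
$$h(s)=\mathbb E_\pi U(s),\qquad \bar A_j(s)=\mathbb E_\pi A_j(s).$$
Since $U(s)$ and $A_j(s)$ have mean zero under $g_s$, we have $h(s)=-H\delta+O(|\delta|^2)$ and $\bar A_j(s^\star)=0$.

Fix $j$ and, for $x\ne0$, let
$$f(x)=\log|x|_j,\qquad a(s,x)=\mathrm Df(x)\bar A_j(s)x,\qquad \chi(x)=H^{-1}\nabla_sa(s^\star,x).$$
This choice of $\chi$ cancels the linear term in the following expansion, which defines a symmetric operator $Q_x$:
$$a(s,x)+\langle\chi(x),h(s)\rangle+\langle\delta,\mathrm D\chi(x)\bar A_j(s)x\rangle=\langle\delta,Q_x\delta\rangle+O(|\delta|^3).\tag{3}$$
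The *merging exponent* of block $j$ in direction $x$ is
$$q_j(x)=\mathbb E_\pi\Big[\mathrm Df(x)B_jx+\tfrac12\mathrm D^2f(x)[A_jx,A_jx]+\langle U,\mathrm D\chi(x)A_jx\rangle\Big]+\tfrac12\operatorname{tr}Q_x .\tag{4}$$
We denote its minimum and maximum over directions by $\lambda_j^-$ and $\lambda_j^+$. They depend on the family and on $\pi$, but not on $m$. They coincide when $d=1$.

The first two terms of (4) come from expanding $\log|\Delta|_j$ to second order. The other two account for the fluctuations of $s$. In particular, $\frac12\operatorname{tr}Q_x$ is the mean of the quadratic form in (3) under the limiting covariance found by Cappé and Moulines (2009), which is half the inverse of the complete data information.

The stabilising effect of multiplicative noise is classical (Khasminskii, 2012), and so is the perturbed test function method behind (4) (Kushner, 1984). In learning, the closest works are Sato et al. (2020), on noise-induced synchronisation of hidden units, and Chen et al. (2023), who give attraction criteria for invariant sets of a diffusion model of stochastic gradient descent. See also Ziyin et al. (2023). These works concern constant steps and do not give estimation rates for mixtures. Moreover, the usual diffusion model omits the term $B_j$, which can decide the sign of (4).

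### 2.4 An Example: Poisson and Other One-Parameter Mixtures

**Proposition 2.** *Let $k=d=1$. Let $Z$ be the standardised observation and $\ddot V$ the second derivative of $V$ at $\nu_1^\star$. Then*
$$\lambda_1^\pm=-\tfrac34\,(2+\ddot V)=-\tfrac34\,\big\{\mathbb E_\pi Z^4-(\mathbb E_\pi Z^3)^2-1\big\}<0 .$$

The negative sign is thus Pearson's inequality between kurtosis and skewness. For Poisson data the exponent is $-3/2$, whatever the intensity. With $\alpha=0.6$, the value used in the experiments of Cappé and Moulines (2009), Theorem 4 below gives $R_n\asymp n^{-0.2}$ on $\Omega^\star$. With $\gamma_n=(n+n_0)^{-1/2}$ it gives $R_n=n^{-3/2+o(1)}$.

## 3 Convergence Issues

Put $\Gamma_n=\sum_{t=1}^n\gamma_t^2$. Let $\iota=0$ if $\alpha<1/2$, and $\iota=1/(4\kappa^2)$ if $\alpha=1/2$. In both cases $\log\gamma_n^{1/2}=-(\iota+o(1))\Gamma_n$. The *merging condition* is
$$\alpha\le1/2\quad\text{and}\quad\lambda_j^+<-\iota\ \text{ for every redundant block }I_j.\tag{M}$$

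### 3.1 Consistency

**Theorem 3.** *Suppose that $\alpha>2/5$ or that* (M) *holds. For every $\theta^\star\in\Theta^\star$ and $\varepsilon>0$, there are a neighbourhood of $\theta^\star$ and an integer $n_1$ such that $\mathbb P(\Omega^\star)\ge1-\varepsilon$ whenever $\theta_0$ lies in this neighbourhood and $n_0\ge n_1$.*

The neighbourhood does not shrink with the step size. The twins may therefore start much further apart than the noise level $\gamma_1^{1/2}$.

### 3.2 Rate of Convergence

**Theorem 4.** *The following statements hold almost surely on $\Omega^\star$.*

*(a) If $\alpha>1/2$, then $n^{(1-\alpha)/2}R_n$ is bounded away from zero and infinity.*

*(b) If* (M) *holds, then every pair of twins in $I_j$ satisfies*
$$\lambda_j^-\le\liminf_n\frac{\log|\Delta_n|}{\Gamma_n}\le\limsup_n\frac{\log|\Delta_n|}{\Gamma_n}\le\lambda_j^+ .$$

*(c) If $\alpha\le1/2$ and $\lambda_j^->-\iota$ for some redundant block, then $\limsup_n\gamma_n^{-1/2}R_n>0$.*

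When $\lambda_j^-=\lambda_j^+$ for all $j$, parts (b) and (c) locate the threshold for merging exactly.

We now turn to averaging. A tilde denotes the average of a quantity over the times $1,\dots,n$. In case (a) with $d=1$, the map $T$ preserves the order of the means, so averaging cannot improve the rate. In case (b) the outcome is quite different. The stochastic orders below apply after multiplication by the indicator of $\Omega^\star$.

**Theorem 5.** *(a) Let $\alpha=1/2$, and suppose that $\kappa^2\lambda_j^+<-1/2$ for every redundant block. Then*
$$\sqrt n\,(\tilde s_n-s^\star)=H^{-1}\Big\{\frac1{\sqrt n}\sum_{t=1}^nU_t+\frac\kappa2\,\triangle h(s^\star)\Big\}+o_{\mathbb P}(1),\tag{5}$$
*where $U_t$ is the score of $Y_t$ and $\triangle$ is the Laplacian. Moreover $\tilde\mu_{i,n}-\nu_j^\star=O_{\mathbb P}(n^{-1/2})$ for all $i\in I_j$.*

*(b) Let $k=1$. Suppose that the hypotheses of (a) hold, or that $\alpha<1/2$ and $\lambda_1^+<0$. Then, for every $i$,*
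$$\tilde\mu_{i,n}=\frac1n\sum_{t=1}^nY_t+o_{\mathbb P}(n^{-1/2}).$$

In both cases, the mixing distribution with atoms $\tilde\mu_{i,n}$ and weights $\tilde\omega_{i,n}$ is within $O_{\mathbb P}(n^{-1/2})$ of the true one in the first Wasserstein distance. The random term in (5) is that of the maximum likelihood estimator with $k$ known. As for order selection procedures, these rates hold for fixed $\pi$. The lower bounds of Heinrich and Kahn (2018) show that they cannot be locally uniform.

## 4 Application to Gaussian Mixtures

Let $p(\cdot;\mu)$ be the Gaussian density on $\mathbb R^d$ with mean $\mu$ and identity covariance.

**Proposition 6.** *(a) If $k=1$, then $\lambda_1^\pm=(d-4)/2$.*

*(b) For fixed $k$ and fixed weights, $\lambda_j^\pm\to(d-4)/(2w_j^\star)$ as $\min_{l\ne l'}|\nu_l^\star-\nu_{l'}^\star|\to\infty$. For Poisson mixtures with intensities bounded away from zero, $\lambda_j^\pm\to-3/(2w_j^\star)$ as $\min_{l\ne l'}|\sqrt{\nu_l^\star}-\sqrt{\nu_{l'}^\star}|\to\infty$.*

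Theorems 3, 4(b) and 5(a) therefore apply to all sufficiently separated Gaussian mixtures with $d\le3$, for $\alpha=1/2$ and $\kappa$ large. For homogeneous data, no condition on the starting point is needed.

**Theorem 7.** *Let $k=1$, and suppose that $d\le3$ or $\alpha>2/5$. For every $m\ge2$ and every initial value $\theta_0$, we have $\mathbb P(\Omega^\star)\to1$ as $n_0\to\infty$.*

For $k=1$, the behaviour on $\Omega^\star$ is as follows.

| Steps | $d\le3$ | $d\ge5$ |
|---|---|---|
| $1/2<\alpha<1$ | $R_n\asymp n^{-(1-\alpha)/2}$ | $R_n\asymp n^{-(1-\alpha)/2}$ |
| $\alpha=1/2$ | $R_n=n^{-\kappa^2(4-d)/2+o(1)}$ if $\kappa^2(4-d)>\frac12$ | $R_n$ is not $o(n^{-1/4})$ |
| $\alpha<1/2$ | $\log R_n\sim-\frac{\kappa^2(4-d)}{2(1-2\alpha)}\,n^{1-2\alpha}$ | $R_n$ is not $o(n^{-\alpha/2})$ |

Titterington's algorithm is the recursion (1) with $\eta$ replaced by $\gamma L$. Cappé and Moulines (2009) showed that the two algorithms are equivalent to first order near convergence in well-specified models. This equivalence does not extend to merging.

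**Proposition 8.** *Let $k=1$, and add to the definition of $\Omega^\star$ that the means never coincide. Then Theorems 3 and 4 hold for Titterington's algorithm with $\lambda_1^\pm=(d-2)/2$.*

For $d=3$ and $2/5<\alpha<1/2$, both algorithms are thus locally consistent, but only online EM merges its components.

## 5 Conclusion

Square summability of the steps is a standard hypothesis for online EM. In an overfitted mixture it prevents the algorithm from removing its redundant components. Steps of order $n^{-1/2}$ allow it to do so when the merging exponent is negative, and averaging then recovers the parametric rate.

Several cases remain open. We have not determined the sign of (4) for strongly overlapping components, nor the behaviour for $d=4$ and $\alpha<1/2$. Trajectories on which a weight approaches zero are not covered. Assumption 1(b) also excludes Gaussian mixtures in which both means and variances are estimated.

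## References

Cappé, O. and Moulines, E. (2009). On-line expectation-maximization algorithm for latent data models. *J. R. Stat. Soc. B* 71, 593–613. arXiv:0712.4273.

Chen, F., Kunin, D., Yamamura, A. and Ganguli, S. (2023). Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*. arXiv:2306.04251.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23, 221–233.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and Yu, B. (2020). Singularity, misspecification and the convergence rate of EM. *Ann. Statist.* 48, 3161–3182.

Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli* 27, 2159–2188.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2844–2870.

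Ho, N. and Nguyen, X. (2016). On strong identifiability and convergence rates of parameter estimation in finite mixtures. *Electron. J. Stat.* 10, 271–307.

Khasminskii, R. (2012). *Stochastic Stability of Differential Equations*, 2nd ed. Springer.

Kushner, H. J. (1984). *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.

Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Ann. Statist.* 49, 3043–3069.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 838–855.

Sato, Y., Tsutsui, D. and Fujiwara, A. (2020). Noise-induced degeneration in online learning. arXiv:2008.10498.

Titterington, D. M. (1984). Recursive parameter estimation using incomplete data. *J. R. Stat. Soc. B* 46, 257–267.

Wang, J., Charisopoulos, V. and Fazel, M. (2026). Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936.

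Xu, W., Fazel, M. and Du, S. S. (2024). Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS*.

Yan, Y., Wang, K. and Rigollet, P. (2024). Learning Gaussian mixtures using the Wasserstein-Fisher-Rao gradient flow. *Ann. Statist.* 52.

Ziyin, L., Li, B., Galanti, T. and Ueda, M. (2023). The probabilistic stability of stochastic gradient descent. arXiv:2303.13093.

## A Proofs

We measure the spread of the blocks by
$$S_j=\sum_{i\in I_j}\omega_i(\mu_i-\nu_j)(\mu_i-\nu_j)^T=\frac1{w_j}\sum_{i<l\text{ in }I_j}\omega_i\omega_l\Delta_{il}\Delta_{il}^T,\qquad v=\sigma^2=\sum_j\operatorname{tr}(V_j^{-1}S_j).\tag{6}$$
Fix $\underline\omega>0$. Let $\mathcal N=\{\min_i\omega_i\ge\underline\omega,\ |\delta|\le r,\ \sigma\le r\}$, and let $\tau$ be the first exit time from $\mathcal N$. On $\mathcal N$ we have $\sigma\asymp R$. The local estimates below hold on $\mathcal N$ for $r$ small and $n_0$ large. Their positive constants $c,C$ remain valid when $r$ is decreased or $n_0$ is increased.

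We write $\mathcal O(z)$ for a quantity bounded by $Cz\,e^{\beta|Y|}$, where $\beta>0$ can be made arbitrarily small by taking $r$ small. Since $\pi$ has an exponential moment, such a quantity has $L^M$ norm $O(z)$ for any prescribed $M$. If $|\mu-\nu_j^\star|\le Cr$, then $p(Y;\mu)/p(Y;\nu_j^\star)$ and its inverse are at most $Ce^{Cr|Y|}$. Hence $p(Y;\mu)/\pi$, $g/\pi$, $\pi/g$ and their derivatives in the parameters are $\mathcal O(1)$.

It is convenient to discard very large observations. Choose $K_0$ so that $\mathbb P(|Y|>K_0\log(1/\gamma))\le C\gamma^{6+2/\alpha}$, and modify the algorithm so that it skips the update on this event. This has three consequences.

- For a retained observation, an $\mathcal O(\gamma)$ term is at most $C\gamma^{1/2}$. This justifies the Taylor expansions below, which are written for retained observations.
- Skipping changes the expectation of an $\mathcal O(z)$ term by $O(z\gamma^3)$, which our remainders absorb.
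- Almost surely only finitely many observations are skipped, and none is skipped with probability $1-O(1/n_0)$.

Restarting at a later time amounts to increasing $n_0$. To prove an asymptotic property on $\Omega^\star$, it therefore suffices to prove it for the modified algorithm on $\Omega^\star\cap\{\tau=\infty\}$, for each $\underline\omega$, some $r$ and all large $n_0$.

Let $\mathbb E_n$ denote expectation given the first $n$ observations, and put $\mathcal LF=\mathbb E_n[F'-F]$. If $F'-F=\mathcal O(\gamma)$ and $b$ is fixed, then, uniformly as $n_0\to\infty$,
$$\mathcal Le^{bF}=e^{bF}\big\{b\,\mathcal LF+(\tfrac12+o(1))\,b^2\,\mathbb E_n(F'-F)^2\big\}.\tag{7}$$

**Proof of Proposition 2.** Write $V,\dot V,\ddot V$ for the variance function and its derivatives at $\nu^\star$. Here $\ell_1=1$, $h(s)=-\delta$, $A_1=Z^2-1$ and $B_1=-Z^2$, and $\chi$ does not depend on $x$. Also
$$|\delta|^2=\frac{(\nu-\nu^\star)^2}{V},\qquad a(s,x)=\frac{V+(\nu-\nu^\star)^2}{V(\nu)}-1 .$$
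Expanding $a$ gives $Q_x=1+\dot V^2/V-\ddot V/2$. The cumulant identities of an exponential family give $(\mathbb EZ^3)^2=\dot V^2/V$ and $\mathbb EZ^4=3+\dot V^2/V+\ddot V$. Hence
$$q_1=-1-\tfrac12(\mathbb EZ^4-1)+\tfrac12Q_x=-\tfrac34(2+\ddot V).$$
Finally,
$$2+\ddot V=\mathbb EZ^4-(\mathbb EZ^3)^2-1=\mathbb E(Z^2-1-Z\,\mathbb EZ^3)^2,$$
which is positive because the support has at least three points. ∎

The theorems of Section 3 rest on three lemmas. Call a function $F$ of $Y$ *centred* if $\int F\,g(\cdot;\theta)=0$. For example, $L(\mu)-1$ is centred for every $\mu$. Linear combinations of centred functions, with coefficients depending only on $\theta$, are centred. Put
$$\mathcal E=(|\delta|+\sigma)(|\delta|+v),\qquad \zeta_S=\tfrac12\sum_j\operatorname{tr}\{S_j\nabla_\mu^2p(Y;\nu_j^\star)\}\big/\pi(Y).$$

**Lemma 9.** *(a) If $F$ is centred and $F=F^\star+\mathcal O(|\delta|+\sigma)$ with $F^\star=\mathcal O(1)$, then*
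$$\mathbb E_\pi F=-\mathbb E_\pi\big[F^\star(\langle U,\delta\rangle+\zeta_S)\big]+O(\mathcal E).$$

*(b) We have $\delta'=\delta+\gamma\hat U$, where $\hat U$ is centred and $\hat U=U(s)+\mathcal O(v)$.*

*(c) For twins in $I_j$,*
$$\Delta'=\big\{\mathrm{Id}+\gamma\hat A+\gamma^2B_j+\mathcal O(\gamma^2(|\delta|+\sigma+\gamma))\big\}\Delta .$$
*Here $\hat A$ is centred, $\hat A=A_j(s)+\mathcal O(\sigma)$, and $\mathbb E_\pi\hat A=\bar A_j(s)+O(\sigma|\delta|+v)$.*

*Proof.* Expand $p(Y;\mu_i)$ around $\nu_j$. The linear terms cancel within each block, so
$$\sum_{i\in I_j}\omega_ip(Y;\mu_i)=w_jp(Y;\nu_j)+\tfrac12\operatorname{tr}\{S_j\nabla_\mu^2p(Y;\nu_j)\}+\mathcal O(\sigma^3)\,\pi(Y).\tag{8}$$
Expanding further around $s^\star$ gives $g/\pi-1=\langle U,\delta\rangle+\zeta_S+\mathcal O(\mathcal E)$. A centred $F$ satisfies
$$\mathbb E_\pi F=-\mathbb E_\pi[F\,(g/\pi-1)],\tag{9}$$
and (a) follows.

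The $j$-th block of $\hat U$ is $\sum_{i\in I_j}\omega_iL(\mu_i)(1,Y)-s_j$. It is centred, and (8) gives the rest of (b).

For (c), integrate (2) along the segment joining the twins. Then $\hat A$ is the average of $L(\mu)(N(\mu)-\mathrm{Id})$ over this segment. It is centred because $N(\mu)$ has mean $\mathrm{Id}$ under $p(\cdot;\mu)$. The last estimate follows by comparing (9) for $\hat A$ with the identity $\bar A_j(s)=-\mathbb E_\pi[A_j(s)(g_s/\pi-1)]$, since $g_s/\pi-1=\mathcal O(|\delta|)$ and $(g-g_s)/\pi=\mathcal O(v)$. ∎

**Lemma 10.** *(a) For each integer $M\ge1$,*
$$\mathcal L|\delta|^{2M}\le-c\gamma|\delta|^{2M}+C\gamma(v^{2M}+\gamma^M).$$

*(b) There are functions $\Lambda^\pm=\log v+O(|\delta|)$ of $\theta$, with increments $\mathcal O(\gamma)$, such that*
$$\mathcal L\Lambda^+\le-c\gamma(v+|\delta|^2)+C\gamma^2,\qquad \mathcal L\Lambda^-\ge-C\gamma v-C\gamma^2 .$$
*The increment of $\Lambda^+$ has conditional second moment at least $c\gamma^2$.*

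*(c) For twins in $I_j$ and $\varepsilon>0$, there are functions $\Phi^\pm=\log|\Delta|_j+O(|\delta|)$ of $\theta$, with increments $\mathcal O(\gamma)$, such that*
$$\mathcal L\Phi^+\le\gamma^2(\lambda_j^++\varepsilon)+C\gamma v,\qquad \mathcal L\Phi^-\ge\gamma^2(\lambda_j^--\varepsilon)-C\gamma v .$$
*In (c), the constants and the thresholds for $r$ and $n_0$ depend on $\varepsilon$.*

*Proof.* (a) By Lemma 9(b),
$$\mathcal L|\delta|^{2M}=2M\gamma|\delta|^{2M-2}\big\langle\delta,-H\delta+O(|\delta|^2+v)\big\rangle+O(\gamma^2|\delta|^{2M-2}+\gamma^{2M}).$$
Positivity of $H$ and Young's inequality give the claim.

(b) Apply (1) and Lemma 9(c) to the second expression for $S_j$ in (6). This gives $S_j'=S_j+\gamma G_j+\mathcal O(\gamma^2v)$, where $G_j$ is centred and
$$G_j=(\ell_j-1)S_j+A_jS_j+S_jA_j^T+\mathcal O(v(|\delta|+\sigma)).$$
In this proof $\ell_j$ is evaluated at $s^\star$. Put $\bar S=S/v$. Up to $\mathcal O(\gamma^2)$, the increments of $\bar S$ and of $\log v$ are $\gamma$ times centred $\mathcal O(1)$ functions. For $\log v$, this function is $\psi+\mathcal O(|\delta|+\sigma)$, where
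$$\psi=\sum_j\big\{(\ell_j-1)\operatorname{tr}(V_j^{-1}\bar S_j)+2\operatorname{tr}(V_j^{-1}A_j\bar S_j)\big\}.$$

The coordinates of $U$ span the same subspace of $L^2(\pi)$ as the functions $\ell_j-1$ and the coordinates of $\ell_j(Y-\nu_j^\star)$. The entries of $V_j^{-1}A_j-\nabla^2_\mu p(Y;\nu_j^\star)/\pi(Y)$ lie in this subspace. Hence so does $\psi-4\zeta_{\bar S}$.

Write $\psi=\langle\xi,U\rangle+\psi^\perp$, where $\psi^\perp$ is orthogonal to this subspace and $\xi$ is linear in $\bar S$. Then
$$\mathbb E_\pi[\psi^\perp\zeta_{\bar S}]=\tfrac14\mathbb E_\pi(\psi^\perp)^2\ge c .$$
The lower bound follows from Assumption 1(b), because $\bar S$ ranges over a compact set that does not contain zero.

Let $\Lambda=\log v-\langle\xi,\delta\rangle$. Its increment is $\gamma F+\mathcal O(\gamma^2)$, where $F$ is centred and $F=\psi^\perp+\mathcal O(|\delta|+\sigma)$. Lemma 9(a) gives
$$\mathcal L\Lambda=-\tfrac14\gamma v\,\mathbb E_\pi(\psi^\perp)^2+O(\gamma\mathcal E+\gamma^2).$$
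For any $\varepsilon'>0$ and $r$ small, $\mathcal E\le\varepsilon'v+C_{\varepsilon'}|\delta|^2$. By (a) with $M=1$, the functions $\Lambda^\pm=\Lambda\pm K|\delta|^2$ satisfy the drift bounds for $K$ large and $r$ small. The increment of $\Lambda^+$ is $\gamma\{\psi^\perp+\mathcal O(r+\gamma)\}$, which gives the moment bound.

(c) Let $P_x$ be the symmetric solution of $HP_x+P_xH=Q_x$. Then $\mathbb E_\pi\langle U,P_xU\rangle=\operatorname{tr}(P_xH)=\frac12\operatorname{tr}Q_x$. Define
$$\Phi(x,\delta)=f(x)+\langle\chi(x),\delta\rangle+\langle\delta,P_x\delta\rangle,$$
evaluated at $x=\Delta$. The functions $\chi$ and $P$ are smooth and homogeneous of degree zero in $x$. We may therefore rescale to $|x|=1$, and Taylor's formula is uniform in $\Delta$. With Lemma 9 and (4), it gives
$$\mathcal L\Phi=\gamma\big\{\mathrm D_x\Phi\,\bar A_j(s)x+\mathrm D_\delta\Phi\,h(s)+O(\sigma|\delta|+v)\big\}+\gamma^2\big\{q_j(x)+O(r+\gamma)\big\}.$$
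By (3), the first two terms in the first braces add up to
$$\langle\delta,Q_x\delta\rangle-2\langle P_x\delta,H\delta\rangle+O(|\delta|^3)=O(|\delta|^3).$$

Set $\Phi^\pm=\Phi\pm\varepsilon'|\delta|^2$ and use (a) with $M=1$. For $\varepsilon'$ small, the cost of the added term is at most $\varepsilon\gamma^2/2+C\gamma v$. For $r$ small, the gain $c\varepsilon'\gamma|\delta|^2$ absorbs $O(\gamma|\delta|^3+\gamma\sigma|\delta|)$, up to $C\gamma v$. ∎

Lemma 10(c) gives contraction only when $u_n=v_n/\gamma_{n+1}$ is small. Lemma 10(b) gives it only when $u_n$ is large. The next lemma uses the noise to cross the range in between.

**Lemma 11.** *Under* (M), *uniformly in $\theta_0\in\mathcal N$,*
$$\mathbb E\sum_{n<\tau}\gamma_{n+1}^2\min(1,u_n^{1/2})\le C .$$
*Moreover $u_n\to0$ almost surely on $\{\tau=\infty\}$.*

*Proof.* The increment of $-\log\gamma$ is $(2\iota+o(1))\gamma^2$. By (M) and Lemma 10(c) with $\varepsilon$ small, there is $\bar u\in(0,1)$ such that $\mathcal L(2\Phi^+-\log\gamma)\le-c\gamma^2$ for all twins whenever $u\le\bar u$. Put
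$$\Psi=\sum_{\text{twins}}\exp\{b(2\Phi^+-\log\gamma)\}\asymp u^b .$$
For $b\in(0,1/2]$ small enough, (7) gives
$$\mathcal L\Psi\le-c\gamma^2\Psi\quad\text{when }u\le\bar u.\tag{10}$$
The maximal inequality for non-negative supermartingales provides $\underline u\in(0,\bar u)$ with the following property. Starting from $u\le\underline u$, the probability that $u$ exceeds $\bar u$ before $\tau$ is at most $1/2$. By (10), the expected sum of $\gamma^2u^b$ until this happens, or until $\tau$, is at most $C$.

Next put $z=e^{\Lambda^+}/\gamma\asymp u$. Lemma 10(b) gives $\mathcal L\log z\le\gamma^2(C-cz)$, and the increment of $\log z$ has second moment at least $c\gamma^2$. By (7), for a large fixed $M\ge2$,
$$\mathcal Lz^{-1}\ge\gamma^2(c-C/z),\qquad \mathcal Lz^{-M}\ge\gamma^2z^{-M}(cM^2-CM)\ge\gamma^2z^{-M}.$$
For $K$ large, $F=z^{-1}+Kz^{-M}$ therefore satisfies $\mathcal LF\ge c\gamma^2/2$ throughout $\mathcal N$.

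Start from $u>\underline u$, and stop when $u\le\underline u$ or at $\tau$. Up to and including that time, $F$ is bounded by a constant. The expected sum of $\gamma^2$ until that time is thus at most $C$. Since $\sum\gamma_n^2=\infty$, the time is finite almost surely.

Now alternate the two phases: wait until $u\le\underline u$, then until $u>\bar u$, and so on. Each cycle is the last with conditional probability at least $1/2$, which proves the bound. On $\{\tau=\infty\}$ there is a final phase in which $u\le\bar u$ forever. In that phase (10) shows that $\Psi_n$ converges and that $\sum\gamma_{n+1}^2\Psi_n<\infty$. Hence $\Psi_n\to0$. ∎

**Proof of Theorem 3.** Take $\underline\omega=\frac12\min_i\omega_i^\star$ and an integer $M>1/\alpha$. Put
$$\mathcal V=e^{\Lambda^+/2}+|\delta|^{2M}\asymp\sigma+|\delta|^{2M},\qquad \rho=\gamma\sigma(v+|\delta|^2+\gamma).$$
By (7) and Lemma 10(b),
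$$\mathcal Le^{\Lambda^+/2}\le e^{\Lambda^+/2}\{-c\gamma(v+|\delta|^2)+C\gamma^2\}.$$
The term $C\gamma^2$ is dominated by the negative term when $u$ is large. Since $\sigma=(\gamma u)^{1/2}$, adding Lemma 10(a) gives
$$\mathcal L\mathcal V\le-c\rho-c\gamma|\delta|^{2M}+e_n,\qquad e_n=C\gamma^{5/2}\min(1,u^{1/2})+C\gamma^{M+1}.\tag{11}$$
We have $\mathbb E\sum_{n<\tau}e_n\to0$ as $n_0\to\infty$. This is immediate if $\alpha>2/5$, and it follows from Lemma 11 under (M). By optional stopping, as $(\theta_0,n_0)\to(\theta^\star,\infty)$,
$$\sup_{n\le\tau}\mathcal V_n\to0\ \text{ in probability},\qquad \mathbb E\sum_{n<\tau}\rho_n\to0.\tag{12}$$

It remains to control the individual weights. For twins $i,l\in I_j$, with $\ell_j$ evaluated at $s^\star$,
$$L(\mu_i)-L(\mu_l)=\ell_j\,(Y-\nu_j^\star)^TV_j^{-1}\Delta+\mathcal O(\sigma(|\delta|+\sigma)).$$
The leading term equals $\langle J\Delta,U\rangle$ for a fixed linear map $J$. Let $X=\log(\omega_i/\omega_l)-\langle J\Delta,\delta\rangle$. Then
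$$X'-X=\gamma\big\{L(\mu_i)-L(\mu_l)-\langle J\Delta,\hat U\rangle-\langle J\hat A\Delta,\delta\rangle\big\}+\mathcal O(\gamma^2\sigma).$$
The expression in braces is centred and is $\mathcal O(\sigma(|\delta|+\sigma))$. By (9), its mean is $O(\sigma\mathcal E)$. Consequently
$$|\mathcal LX|+\mathbb E_n(X'-X)^2\le C\rho .$$
Doob's inequality and (12) show that $\sup_{n\le\tau}|X_n-X_0|\to0$ in probability.

Thus, with probability tending to one, $\sigma$ and $\delta$ stay small and the weights stay close to those of $\theta^\star$, up to and including time $\tau$. This forces $\tau=\infty$. On that event, (11) and the supermartingale convergence theorem show that $\mathcal V_n$ converges and that $\sum\gamma_{n+1}(\sigma_n^3+|\delta_n|^{2M})<\infty$. The limit of $\mathcal V_n$ is therefore zero, so $\Omega^\star$ occurs. ∎

**Proof of Theorem 4.** (a) Since $\sum\gamma_n^2<\infty$, the martingale parts of $\Lambda^\pm$ converge. By Lemma 10(b), there is a finite random $\Xi\ge0$ such that, for all $n<n'$,
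$$-\Xi-C\sum_{t=n}^{n'-1}\gamma_{t+1}v_t\le\log\frac{v_{n'}}{v_n}\le\Xi-c\sum_{t=n}^{n'-1}\gamma_{t+1}v_t.\tag{13}$$
Also $v_n\to0$ and $v_{n+1}/v_n\in[1/2,2]$.

Let $K=4e^{\Xi+1}$, and let $n(l)$ be the first time at which $v_n\le v_0K^{-l}$. Between $n(l)$ and $n(l+1)$, $\log v$ falls by an amount between $\Xi+1$ and $\log(2K)$. On this interval, (13) gives $v_t\asymp K^{-l}$ and $\sum\gamma_{t+1}v_t\asymp1$, with constants independent of $l$. The steps in the interval therefore add up to a quantity of order $K^l$. Summing over $l$ gives
$$1/v_n\asymp\sum_{t\le n}\gamma_t\asymp n^{1-\alpha}.$$

(b) On the event $\{u_n\to0\}$ we have $\sum_{t<n}\gamma_{t+1}v_t=o(\Gamma_n)$. The martingale parts of $\Phi^\pm$ have conditional variances $O(\gamma^2)$, so they are $o(\Gamma_n)$ by the martingale strong law. Summing Lemma 10(c) gives the stated bounds on this event, up to an arbitrary $\varepsilon$. Under (M), the event occurs by Lemma 11.

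(c) The argument for (b) on $\{u_n\to0\}$ did not use (M). On that event it gives
$$\liminf_n\Gamma_n^{-1}\log(|\Delta_n|/\gamma_n^{1/2})\ge\lambda_j^-+\iota>0,$$
which contradicts $u_n\to0$. ∎

**Proof of Theorem 5.** In both cases, Theorem 4(b) gives $R_n\le n^{-1/2-c}$ eventually. Hence $\sum v_n<\infty$ and $\tilde\mu_{i,n}-\tilde\nu_{j,n}=o(n^{-1/2})$ for $i\in I_j$.

As in Polyak and Juditsky (1992), we sum by parts. If $\mathbb E|F_t|=O(\gamma_t^{1/2})$, then
$$\sum_{t<n}(F_{t+1}-F_t)/\gamma_{t+1}=O_{\mathbb P}(n^{\alpha/2}).\tag{14}$$

For $k=1$, the unmodified algorithm satisfies $\nu'=\nu+\gamma(Y-\nu)$ exactly, so $\mathbb E|\nu_t-\nu^\star|^2=O(\gamma_t)$. Then (14) reads $\sum_{t<n}(Y_{t+1}-\nu_t)=O_{\mathbb P}(n^{\alpha/2})$, which proves (b).

For (a), we may also stop the process when $u_n>1$, since $u_n\to0$. We still call the stopping time $\tau$. Lemma 10(a) then gives $\mathcal L|\delta|^4\le-c\gamma|\delta|^4+C\gamma^3$. By induction,
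$$\mathbb E[|\delta_t|^4\mathbf 1_{t<\tau}]=O(\gamma_t^2).$$

Apply (14) to $\delta_t\mathbf 1_{t<\tau}$. By Lemma 9(b), $(\delta_{t+1}-\delta_t)/\gamma_{t+1}$ equals $U_{t+1}+h(s_t)+O(v_t+\gamma_t^3)$, plus a martingale difference with second moment $O(\gamma_t)$. Thus, on $\{\tau=\infty\}$,
$$\sum_{t<n}\big\{U_{t+1}-H\delta_t+\tfrac12\mathrm D^2h(s^\star)[\delta_t,\delta_t]\big\}=O_{\mathbb P}(n^{1/4}).\tag{15}$$

Given a symmetric $Q$, let $P$ solve $HP+PH=Q$ and put $F=\langle\delta,P\delta\rangle$. Then
$$\gamma^{-1}\mathcal LF=-\langle\delta,Q\delta\rangle+\tfrac\gamma2\operatorname{tr}Q+O(|\delta|^3+\gamma^{3/2}).$$
The martingale part of $(F'-F)/\gamma$ again has second moment $O(\gamma)$. So (14) gives
$$\sum_{t<n}\langle\delta_t,Q\delta_t\rangle=\kappa\sqrt n\operatorname{tr}Q+O_{\mathbb P}(n^{1/4}).$$
Inserting this in each coordinate of (15) proves (5).

Finally, $\nu_j-\nu_j^\star$ is linear in $\delta$ up to $O(|\delta|^2)$, and $\sum_{t\le n}|\delta_t|^2=O_{\mathbb P}(\sqrt n)$. This gives the rate for the means. ∎

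**Proof of Proposition 6.** (a) Take $|x|=1$ and $Z=Y-\nu^\star$. We have $h(s)=-\delta$ and $\bar A_1(s)=\delta\delta^T$. Hence $\chi=0$ and $Q_x=xx^T$. Moreover $A_1=ZZ^T-\mathrm{Id}$ and $B_1=-ZZ^T$, so $\mathbb E|A_1x|^2=d+1$ and $\mathbb E(x^TA_1x)^2=2$. Since $\mathrm D^2f(x)[y,y]=|y|^2-2(x^Ty)^2$,
$$q_1(x)=-1+\frac{d-3}2+\frac12=\frac{d-4}2.\tag{16}$$

(b) First suppose that the label $W$ of $Y$ is observed, that is, replace $\ell_j$ by $\mathbf 1_{W=j}/w_j$. Then $h(s)=-\delta$ and $H=\mathrm{Id}$, and $\bar A_j(s)$ is $w_j^\star/w_j$ times its one-component counterpart. For both families $\mathrm D\chi=0$. The coordinates $w_j-w_j^\star$ and $w_j(\nu_j-\nu_j^\star)$ are orthogonal, so their products do not contribute to $\operatorname{tr}Q_x$. Each remaining term of (4) is $1/w_j^\star$ times its one-component value. This gives the stated limits as exact values in the labelled model.

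Now $q_j(x)$ depends continuously on finitely many expectations, uniformly in the direction $x$. These are the derivatives of $h$ and $\bar A_j$ of order at most two in orthonormal coordinates, the second moments of $(U,A_j)$, and the mean of $B_j$. Each integrand is a polynomial with bounded coefficients in the posterior probabilities $\bar w_l=w_l^\star\ell_l$ and the residuals $Z_l=V_l^{-1/2}(Y-\nu_l^\star)$. The residual $Z_l$ occurs only in monomials that contain $\bar w_l$. Substituting $\mathbf 1_{W=l}$ for $\bar w_l$ gives the labelled model, because the derivatives of the $\bar w_l$ vanish under this substitution.

Condition on $W=l'$, and let $l\ne l'$. Let $D=|\nu_l^\star-\nu_{l'}^\star|$ in the Gaussian case and $D=2|\sqrt{\nu_l^\star}-\sqrt{\nu_{l'}^\star}|$ in the Poisson case. Then
$$\mathbb E[\bar w_l\mid W=l']\le C\int\{p(\cdot;\nu_l^\star)\,p(\cdot;\nu_{l'}^\star)\}^{1/2}=Ce^{-D^2/8}.$$
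The conditional moments of $Z_l$ grow at most polynomially in $D$, and those of $Z_{l'}$ are bounded. Hence $\bar w_l(1+|Z_l|)^M$ and $1-\bar w_{l'}$ tend to zero in every mean of finite order, for every $M$. Each expectation therefore differs from its labelled version by $o(1)$. The labelled versions are bounded, so the claim follows. ∎

**Proof of Theorem 7.** Take $\nu^\star=0$. Put $\bar L(\mu)=\mathbb E_\pi L(\mu)$ and $\bar L_i=\bar L(\mu_i)$, so that $\sum_i\omega_i\bar L_i=1$. The mean field equation of the algorithm is
$$\dot\omega_i=\omega_i(\bar L_i-1),\qquad\dot\mu_i=\nabla\bar L(\mu_i).\tag{17}$$
This is the population version of the flow studied by Yan et al. (2024).

We show that every solution converges to a point of $\Theta^\star$. This suffices. Indeed, on a fixed interval of the time $\sum\gamma_n$, the iterates converge in probability to the solution as $n_0\to\infty$, by the inequalities of Doob and Gronwall. Theorem 3 then applies from the end of a long enough interval.

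*A priori bounds.* The function $F=\sum_i\omega_ie^{|\mu_i|^2/4}$ is convex in the sufficient statistics. By Jensen's inequality, its value at the expected E-step statistics is at most $\mathbb E_\pi e^{|Y|^2/4}$. Thus $\dot F\le C-F$, and $F$ is bounded. It follows that $\mathsf m=\sum_i\omega_i|\mu_i|^2$ and each exponential moment of $g$ are bounded in time.

Since $\omega_i(t)\ge\omega_i(0)e^{-t}$, we also get $|\mu_i|^2\le4t+C$, so the solution is global. The overall mean is $\nu(t)=\nu(0)e^{-t}$. Jensen's inequality gives
$$\pi(y)/g(y)\le\exp(-\nu^Ty+\mathsf m/2),\tag{18}$$
and therefore $\bar L_i\le C$.

*Decay of the divergence.* Let $\mathrm{KL}=\mathbb E_\pi\log(\pi/g)$. Its time derivative is $-\mathcal D$, where
$$\mathcal D=\sum_i\omega_i\{(\bar L_i-1)^2+|\dot\mu_i|^2\}.$$
The function $\pi/g$ is log-concave, and hence so is its Gaussian convolution $\bar L$. Thus
$$0\le\mathrm{KL}\le\log\bar L(0)\le\log\bar L_i-\mu_i^T\dot\mu_i/\bar L_i.\tag{19}$$
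Multiplying by $\omega_i\bar L_i$ and summing gives $\mathrm{KL}\le\mathcal D+(\mathsf m\mathcal D)^{1/2}$.

We have $\int(\sqrt\pi-\sqrt g)^2\le\mathrm{KL}$. The Cauchy-Schwarz inequality then gives $\mathsf m=\int|y|^2(g-\pi)\le C\,\mathrm{KL}^{1/2}$. Since $\mathrm{KL}$ is bounded, we obtain $\mathcal D\ge c\,\mathrm{KL}^{3/2}$. Hence $\mathrm{KL}=O(t^{-2})$ and $\mathsf m\to0$.

*The weights stay positive.* We have
$$\nabla\bar L(0)=\int y\,(\sqrt\pi-\sqrt g)^2\big(1+\sqrt{\pi/g}\big)^2-\nu .$$
By (18) and Hölder's inequality, $|\nabla\bar L(0)|\le C\,\mathrm{KL}^{3/4}+|\nu|$, which is integrable in time. Log-concavity gives
$$\mu_i^T\dot\mu_i\le\bar L_i\,\mu_i^T\nabla\log\bar L(0)\le C|\mu_i|\,|\nabla\bar L(0)| .$$
So $\mu_i$ is bounded and $\mu_i^T\dot\mu_i$ is absolutely integrable. Boundedness also gives $\bar L_i\ge c$.

By (17) and (19),
$$\frac{\mathrm d}{\mathrm dt}\log\omega_i\ge\log\bar L_i\ge\mu_i^T\dot\mu_i/\bar L_i .$$
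The right-hand side is integrable and $\omega_i\le1$, so $\omega_i$ has a positive limit. Since $\mathsf m\to0$, every $\mu_i$ tends to zero. ∎

**Proof of Proposition 8.** The weights are updated as before, and now $\mathrm DT=\mathrm{Id}+\gamma L(N-\mathrm{Id})$. Hence Lemma 9(c) holds with $B_1=0$. In particular, the modified algorithm keeps the twins distinct up to time $\tau$. The overall mean satisfies
$$\nu'=\nu+\gamma(Y-\nu)+\gamma^2\sum_i\omega_i(L(\mu_i)-1)\big\{L(\mu_i)(Y-\mu_i)-(Y-\nu)\big\},$$
where we used $\sum_i\omega_i(L(\mu_i)-1)=0$. Both factors in each summand are $\mathcal O(\sigma)$. So Lemma 9(b) holds up to a term $\mathcal O(\gamma^2v)$, which is absorbed by the remainders in the proofs of Lemma 10 and Theorem 3. Those proofs, and the proofs of Lemma 11 and Theorem 4, are otherwise unchanged. Setting $B_1=0$ removes the term $-1$ from (16) and leaves $(d-2)/2$. ∎
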